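# Convergence of fuzzy backpropagation with learning rate one is undecidable on hierarchical networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stoeva and Nikov gave a necessary and sufficient condition for convergence of the fuzzy backpropagation (FBP) algorithm on fully connected networks with a common target value. This paper shows that the condition has no computable analogue for the hierarchies of criteria that motivated the algorithm. The learning rate is 1, patterns are presented cyclically, and arithmetic is exact. Given a two-counter machine and ε > 0, we construct a hierarchy with one hidden layer and two-decimal training patterns that satisfy their condition. If the machine halts, FBP converges from all initial weights. Otherwise it fails to converge from uniformly random initial weights with probability at least 1 − ε. We also show that, with two target values, deciding convergence from given rational weights written in binary is PSPACE-complete, even for a single neuron.

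**Keywords:** Neural networks, learning algorithm, Sugeno integral, convergence, undecidability.

## 1. Introduction

The FBP algorithm of Stoeva and Nikov [1] trains networks whose neurons compute Sugeno integrals. It was designed for multicriteria analysis, where the network is a hierarchy of criteria. Theorem 2 of [1], formulated for fully connected networks, states that training on patterns with a common target converges iff the target lies between the smallest and the largest input of every pattern. The abstract of the sequel [2], the only part available to us, announces conditions for different targets as well.

We ask how far such a characterisation can be extended at learning rate 1. For hierarchies with one hidden layer, the condition of [1] is no longer sufficient and no computable condition can replace it (Theorems 1 and 2). Even when convergence is certain, the training time has no computable bound. For fully connected networks with two target values, convergence from given rational weights is PSPACE-complete (Theorem 3).

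The closest earlier results concern other systems. Recurrent networks with fixed weights simulate Turing machines [3][4]. Global convergence of piecewise affine maps is undecidable [5], but there the map can be designed freely. Online gradient descent can encode polynomial-space computations [6], and gradient training of specially built and initialised networks can emulate other algorithms [7][8]. We borrow from [6] the use of training patterns as instructions, and from [5][9] the idea of restarting a simulation to control all initial states.

Here the learning rule is prescribed, the initial weights are arbitrary or random, and a finite network must supply unbounded memory. This is possible because of a peculiarity of FBP: the direction of an update comes from the output neuron, while its size comes from the local error. One weight can therefore be added to another, and the digits of the initial weights become the memory.

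## 2. Description of the results

### 2.1 Fuzzy backpropagation algorithm

The fuzzy measure of [1] equals the largest weight on a proper set of inputs, and 1 on the full set. With identity activation, a neuron with inputs $z_j$ and weights $w_j\in[0,1]$ therefore outputs

$$\Big(\bigwedge_j z_j\Big)\vee\bigvee_j (w_j\wedge z_j).\tag{1}$$

A *hierarchy with one hidden layer* is a network in which each input feeds exactly one hidden neuron and all hidden neurons feed the single output neuron.

Present a pattern with target $t$. Let $a$ be the output and $a_v$ the activation of neuron $v$. Following Section 2.2 of [1], all neurons $v$ are updated simultaneously:

- if $a>t$, each weight of $v$ above $t$ is lowered by $\eta|t-a_v|$;
- if $a<t$, each weight of $v$ below $t$ is raised by $\eta|t-a_v|$.

The results are truncated to $[0,1]$. We take $\eta=1$, the rate recommended in [1]. A finite list of patterns is presented cyclically, and one pass is an *epoch*.

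**Definition 1.** A pattern *fires* if $a\ne t$ when it is presented. FBP *converges* if there are only finitely many firings.

This is equivalent to Definition 2 of [1]. The condition of [1] is

$$\min_j x_j\le t\le\max_j x_j\quad\text{for every training pattern }(x,t).\tag{2}$$

We rescale $[0,1]$ affinely to $[-q,q]$ and use target 0 and integer inputs. Truncation then never occurs. A weight equal to 0 never moves again and is called *dead*. A live weight $w$ lies in *cell* $\lceil w\rceil$, so it is positive iff its cell is at least 1. A move by an integer changes the cell by that integer and can kill only an integer weight.

The *pair* $\langle d,u\rangle$ lowers the positive weights of a neuron by $d$ and then raises its negative weights by $u$. It sends a cell $k\ge1$ to $k-d$ if $k>d$, and to $k-d+u$ otherwise. In particular, $\langle q,q\rangle$ fixes all positive cells.

**Lemma 1.** Let $\varphi$ map $\{1,\dots,K\}$ to itself. Apply the pairs $\langle 1,\varphi(k)+K-k\rangle$ for $k=1,\dots,K$ in order. Every non-integer weight in a cell $k\in\{1,\dots,K\}$ ends in cell $\varphi(k)$, and every integer weight in these cells dies.

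**Proof.** The first $k-1$ pairs bring cell $k$ to cell 1. The next lowering kills an integer weight. Any other weight goes to cell 0 and then to cell $\varphi(k)+K-k$. Each of the remaining $K-k$ pairs lowers it by 1. ∎

### 2.2 Computing with training patterns

Here and in Section 2.3.1, $q=50$. The hidden layer consists of three *clocks* $C_1,C_2,C_3$, finitely many *registers*, $2q+2$ *starters*, and *stores* $Y_1,\dots,Y_R$.

A store has five inputs, and the weight of the output neuron on $Y_\nu$ is denoted by $\rho_\nu$. The other hidden neurons are *ordinary* and have two inputs. Their second weights never influence an activation below and are ignored. We identify an ordinary neuron with its first weight.

Every epoch begins with **Part A**, which has one pattern for each ordinary neuron $v$. The inputs of $v$ equal $q$ and all other inputs equal $-q$. By (1), the output equals the output neuron's weight on $v$, so this weight is dead afterwards. From then on, whatever the initial weights were,

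$$a=\Big(\bigwedge_{v\text{ hidden}} a_v\Big)\vee\bigvee_{v\text{ ordinary}}(0\wedge a_v)\vee\bigvee_\nu(\rho_\nu\wedge a_{Y_\nu}).\tag{3}$$

The other patterns give each hidden neuron an *amount* $c\in\{1,\dots,q\}$, equal to $q$ unless specified, and *test* at least one weight.

- In a *lowering* pattern, an untested neuron receives $c$ at all inputs. To test a weight $w$, its input is set to $c$ and the neuron's other inputs to 0. The activation is then $\operatorname{med}(0,w,c)$, and the test *passes* if $w>0$.
- In a *raising* pattern, an untested neuron receives $-c$ at all inputs. To test $w$, its input is set to 0 instead. The activation is then $\operatorname{med}(-c,w,0)$, and the test passes if $w<0$. Raising patterns never test stores.

All these patterns contain an input 0, so they satisfy (2), as does Part A. When a pattern fires, a weight that passes its test dies if $|w|\le c$. Otherwise its neuron is updated by $c$. Formula (3) gives three facts.

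**(F1)** A raising pattern fires iff all its tests pass.

**(F2)** A lowering pattern fires if all its tests pass. The converse holds when all $\rho_\nu\le0$.

**(F3)** Suppose a lowering pattern leaves all stores untested with amount $q$. Then $a\ge\max_\nu\rho_\nu$, so all $\rho_\nu\le 0$ afterwards. If the pattern fires although a test fails, then $a=\max_\nu\rho_\nu$ and this weight dies.

A *probe* is a pattern that tests only ordinary neurons and gives amount $q$ to these and to all stores. Thus a probe that fires kills a weight.

**Definition 2.** A *block* consists of six patterns, the *ticks* $s=1,\dots,6$, which are lowering for odd $s$ and raising for even $s$. Clock indices are taken modulo 3. Tick $s$ tests $C_s$ with amount 3 and gives $C_{s+1}$ amount 4. It gives $C_{s+2}$ amount 3 if $s=3$, and amount 1 otherwise. All amounts in tick 3 must be at least 3. The network is *ready* if (3) holds, the clocks are in cells $4,1,0$, and all $\rho_\nu<1$.

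**Lemma 2.** Start from a ready network and suppose that no weight dies. The ticks of a block fire with outputs $1,-1,3,-1,1,-1$ and leave the network ready. After $q$ blocks, every live $\rho_\nu$ is in cell 0.

**Proof.** The outputs follow from (3), and they preserve $\rho_\nu<1$. The cells evolve as follows.

| After tick | start | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $C_1$ | 4 | 1 | 1 | −3 | 0 | 0 | 4 |
| $C_2$ | 1 | −3 | 0 | 0 | 4 | 1 | 1 |
| $C_3$ | 0 | 0 | 4 | 1 | 1 | −3 | 0 |
| $\rho_\nu$ starting in cell 0 | 0 | 0 | 1 | −2 | −1 | −1 | 0 |

For the other cells of $\rho_\nu$, a block sends 1 to 0, sends $-1$ and $-2$ to 1, and sends $k\le-3$ to $k+3$. ∎

For $s=4$ or 5, a *branch* $s'$ may be inserted just before tick $s$. It has the direction of tick $s$, gives $C_s,C_{s+1},C_{s+2}$ the amounts $4,4,1$, and tests a weight other than a clock.

If $4'$ fires, the clocks move to cells $1,4,1$. Tick 4 then does not fire, and tick 5 yields $0,1,-3$, as in the table. If $5'$ fires, they move to $0,0,-3$. Tick 5 then does not fire, provided all $\rho_\nu\le0$, and tick 6 yields $4,1,0$. So a branch that fires replaces its tick.

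**Definition 3.** A ready network is *at rest* if all live $\rho_\nu$ are in cell 0, all live store weights are in cells $1,\dots,5$, and every register is alive and in cell 1 or 2. These two cells represent the bits 0 and 1. A store is *good* if its $k$-th weight is alive and in cell $k$ for $k=1,\dots,5$. Its *contents* $f_1,\dots,f_5$ are the fractional parts of its weights.

**Lemma 3.** For each task below, one can construct a list of patterns that performs it and takes the network from rest to rest, provided no weight dies.

(i) Evaluate a given Boolean circuit on the registers.

(ii) Record in a register whether a given store is good.

(iii) Let $\nu$ and $i\ne j$ be given, together with a register $A$ that holds 1 only if $Y_\nu$ is good. If $A$ holds 1 and $\rho_\nu$ is alive, replace $f_i$ by $f_i+f_j \bmod 1$ in $Y_\nu$. Record whether this was done and, if so, whether there was a *carry*, that is, $f_i+f_j>1$.

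The stores are otherwise unchanged. No weight dies if all live weights are non-integers and the sum in (iii) is not 1. A weight does die if the store in (ii) has a live integer weight, or if the sum in (iii) is 1.

**Proof.** We use two basic operations.

*Map.* Put the pairs of Lemma 1, with $K=8$, into ticks 1–2 of eight blocks. Each register and store then undergoes its own prescribed map of the cells $1,\dots,8$.

*Read.* Let $w$ be a weight of a register or store $V$ whose live weights lie in cells $1,4,5,\dots,8$, and let $B$ be another register. Use one block. Ticks 3–4 apply $\langle q,q-1\rangle$ to $V$, lowering its cells by 1. A branch $5'$ tests $w$ with amount 1 and gives $B$ amount $q-1$. Ticks 5 and 6 give $V$ amount 1.

At the branch all $\rho_\nu\le0$. So it fires iff $w$ is alive and began in a cell $\ge4$, and exactly then the cell of $B$ increases by 1. In either case $V$ undergoes the injective map $1\mapsto1$, $k\mapsto k-2$ for $k\ge4$, which a further map can undo.

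(i) Maps give constants and negations. For a conjunction, clear $B$ and read two registers into it, after mapping their cell 2 to cell 4. Then map cells $1,2,3$ of $B$ to $1,1,2$.

(ii) Read the $k$-th weight after mapping cells $1,\dots,5$ to $4,\dots,8$. This tells whether it is alive. Restore the cells and read it again after mapping cell $k$ to 1 and the other four cells to $5,\dots,8$. For a live weight, this tells whether it was in cell $k$. Restore the cells and combine the answers by (i).

(iii) Map the bits 1 and 0 of $A$ to cells 2 and 4. In $Y_\nu$, map cell $i$ to 2, cell $j$ to 4, and the other three cells to $5,6,7$. In the next block, tick 3 gives both neurons amount 3. Afterwards $A$ is in cell $-1$ if it held 1, and in cell 1 otherwise. If the store is good, its $j$-th weight now equals $f_j$, and its $i$-th weight equals $f_i-2$ and is its only negative weight.

Insert a branch $4'$ that tests $A$ with amount 1. As the only exception to our format, $Y_\nu$ receives $q$ at input $j$ and 0 elsewhere. By (3), the output is 0 if $A$ held 0 or $\rho_\nu$ is dead. Otherwise $\rho_\nu$ is in cell $-2$, so the output is $-1$, although the activation of $Y_\nu$ is the positive number $f_j$. FBP then raises the $i$-th weight to $f_i+f_j-2$. This lies in cell 0 if there is a carry, and in cell $-1$ otherwise.

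Tick 4 gives $Y_\nu$ amount 1 and $A$ amount 2, and ticks 5–6 apply $\langle6,6\rangle$ to both. Then $A$ is in cell 6 if the branch fired, and in cell 1 otherwise. In $Y_\nu$, the original cell $i$ has become 5 or 6, where after an addition 6 signals a carry. The other cells have become $1,\dots,4$.

In $Y_\nu$, map $5\mapsto1$, $6\mapsto4$ and $1,\dots,4\mapsto5,\dots,8$, and read the $i$-th weight. Finally, map the cells of $Y_\nu$ back to their original places and turn $A$ into a bit.

Apart from the addition, all moves are integers. Together with Lemma 1, this gives the statements about deaths. ∎

### 2.3 Lower bounds for convergence conditions for single output networks

#### 2.3.1 Hierarchies with a common target value

A two-counter machine $M$ is a finite program that can increase either of two counters, test it for zero, and decrease it if it is positive. It is undecidable whether $M$ halts when started with empty counters [10]. Let $T\le\infty$ be its running time.

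We first simulate $M$ by a program $P$ with finitely many control states. It acts on five numbers $\delta,u_0,u_1,u_2,u_3\in(0,1)$. Each step adds one of them to another modulo 1 and observes the carry. The program repeats the following *trial*.

1. Add $\delta$ to $u_0$ until a carry occurs. Then add $u_0$ to $\delta$ until a carry occurs.
2. For each $i$, add $\delta$ to $u_i$ until a carry occurs. Then add $\delta$ twice to $u_0$ and go to the first instruction of $M$.
3. Repeat (a) and (b).
   - (a) In successive rounds, add $\delta$ to all four $u_i$, until each has carried. Regard counter $i\in\{1,2\}$ as zero iff $u_0$ carried in an earlier round than $u_i$.
   - (b) Execute one instruction of $M$, and halt if $M$ halts. To increase counter $i$, add $\delta$ four times to $u_i$. To decrease it, add $\delta$ four times to each of the other three $u_j$. Finally, add $\delta$ four times to $u_3$.

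The trial is *abandoned*, and a new one begins, if some $u_i$ carries twice in one execution of (a), or if a carry occurs in (b) or in the last two additions of step 2.

**Lemma 4.** Suppose that no sum equals exactly 1.

(i) Every trial ends, even if it is entered in an arbitrary control state.

(ii) A trial that executes step 2 in full simulates $M$ correctly until it ends. It is not abandoned if $(8T+12)\delta<1$.

(iii) If $M$ halts, then $P$ halts from every control state and all values of the five numbers.

**Proof.** (i) Each inner loop ends because its summand is positive. A completed stage (a) adds the same multiple of $\delta$ to all $u_i$ and subtracts 1 from each, so it preserves their differences. A completed stage (b) increases $u_3-u_0$ by $4\delta$. As this difference stays below 1, the trial ends.

(ii) After its carry in step 2, each $u_i$ lies in $(0,\delta)$. So step 2 ends with $u_i-u_0\in(-3\delta,-\delta)$ for $i\ge1$. By induction, when counter $i$ has value $k$,

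$$(4k-3)\delta<u_i-u_0<(4k-1)\delta .$$

Hence $u_0>u_i+\delta$ if $k=0$, and $u_i>u_0+\delta$ otherwise. The larger number carries in a strictly earlier round, so the zero test is correct.

Let $S=\max u_i-\min u_i$. After $r$ instructions, $S\le(8r+3)\delta$. In stage (a), the smallest number ends below $1+\delta$ before reduction modulo 1, so all end below $1+\delta+S$. Stage (b) adds at most $8\delta$ to each. No forbidden carry occurs if $S+9\delta<1$.

(iii) Otherwise there are infinitely many trials. Let $v_n$ and $\delta_n$ be the values of $u_0$ and $\delta$ after step 1 of the $n$-th full trial. Then $\delta_n<v_n<\delta_{n-1}$, and for some integer $m_n$,

$$m_nv_n=1-(\delta_{n-1}-\delta_n)<1.$$

Suppose $\delta_n$ decreases to $\lambda>0$. Then $v_n\to\lambda$ and $m_n\to1/\lambda$, so eventually $m_n=1/\lambda$. Since $v_n>\lambda$, this gives $m_nv_n>1$, a contradiction. Hence $\delta_n\to0$, and by (ii) some trial halts. ∎

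**Theorem 1.** Given $M$ and a rational $\varepsilon>0$, one can construct a hierarchy with one hidden layer and a training list satisfying (2), with inputs in $\{0,0.01,\dots,1\}$ and common target $0.5$, on which FBP with $\eta=1$ and cyclic presentation behaves as follows.

(i) If $M$ halts, FBP converges from all initial weights.

(ii) Let the initial weights be independent and uniform on $[0,1]$. With probability at least $1-\varepsilon$, an error of at least $0.01$ occurs in each of the first $T$ epochs. If $M$ does not halt, this means in every epoch.

**Proof.** After Part A, the list has three more parts.

**Part B (start).** Name the starters $g_1,g_2,h_1,\dots,h_{2q}$. First come a lowering probe of $g_1$, a raising probe of $g_1$ and $g_2$ together, and a raising probe of $g_2$. Then come probes of $h_1,\dots,h_{2q}$, alternately lowering and raising. These form $q$ pairs. Each pair applies $\langle1,1\rangle$ to the clocks and registers, except that the last applies $\langle1,4\rangle$ to $C_1$ and $\langle2,1\rangle$ to $C_3$.

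**Part C (check).** First comes a block with the following additions.

- Just before each tick $s$, a probe of the opposite direction tests $C_s$.
- Each register gets a raising probe before tick 1 and a lowering probe after tick 1.
- Ticks 1–2 apply $\langle2,5\rangle$ to the registers, and tick 3 tests all of them with amount 3.

Then come $q$ blocks whose ticks 1–2 apply $\langle5,5\rangle$ to the stores. These reduce every positive cell modulo 5 into $\{1,\dots,5\}$.

**Part D (control).** Some registers encode a pair $(\nu,\pi)$, where $\nu\le R$ and $\pi$ is a non-halting state of $P$. The zero string encodes $(1,\pi_0)$, with $\pi_0$ the initial state. The other registers are scratch space and are cleared before use.

Using Lemma 3, determine which stores are good. Then run task (iii) for every triple $(\nu,i,j)$. Its bit $A$ is 1 iff $\nu$ is the current index, $Y_\nu$ is good, and $\pi$ asks for this addition. If an addition was done, update $\pi$ according to the carry. Otherwise pass to $(\nu+1,\pi_0)$.

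Set a *stop* register to 1 iff $P$ has halted, the index has exceeded $R$, or the registers encoded no pair. Finally, read the stop register, with amount $q$ in place of 1 in the branch. This kills it if it holds 1 and is harmless otherwise.

*Proof of (i).* Each weight dies at most once. Hence, from some epoch after the first, no weight dies. In these epochs Part A and the probes do not fire. By (F1)–(F3), a tick of the first block of Part C fires iff its tests pass.

Consider this block. Since the probes do not fire, just before tick $s$ the clock $C_s$ is dead or has the sign that passes the test. Let $s\in\{3,4,5\}$. If $C_{s+1}=C_{s-2}$ is alive, it must change sign between ticks $s-2$ and $s+1$. Tick $s-2$ tests it and cannot change its sign, and tick $s-1$ does not move it. Thus, if tick $s$ does not fire, $C_{s+1}$ is dead. A dead clock in turn prevents its own ticks from firing. Going round the three clocks leaves two cases.

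*Case 1: all clocks are dead.* Nothing fires in the block, so the two probes of each register show that it is dead too. Every raising pattern other than a probe, including the exceptional branch, tests a clock or a register. By (3), no output is negative from now on, so no weight rises.

When a pattern fires, every positive activation, including the output, is an integer. Otherwise some positive weight would equal the activation of its own neuron and would die. By (3), some $\rho_\nu$ or some tested weight is positive, and it is lowered by at least 1. This can happen only finitely often, so FBP converges.

*Case 2: all six ticks fire.* For $s\le3$, let $m=|C_s|$ before tick $s$. The clock survives, so $m>3$. Before tick $s+3$ it has the opposite sign and modulus $7-m$, and it survives again, so $m<4$. The clocks therefore end the block in cells $4,1,0$.

The registers are alive because tick 3 fires. Their probes show that they began in cells 1 or 2, to which the block returns them. By (F3), all $\rho_\nu\le0$ after tick 5, so all $\rho_\nu<1$ after tick 6. All live store weights are then positive. By Lemma 2, Part C ends at rest.

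Suppose Case 1 never occurs. By Lemma 3, every later epoch executes Part D correctly, with all contents of good stores in $(0,1)$ and no sum equal to 1. The stop register is never set, since it would die. So $\nu$ is eventually constant, and $P$ runs forever on that store. This contradicts Lemma 4(iii).

*Proof of (ii).* Almost surely, the initial weights together with 1 are linearly independent over $\mathbb Q$. Assume this and consider the first epoch.

Part A fires and updates all hidden neurons by $q$, so afterwards all hidden weights have the same sign. If it is positive, the first and third probes of Part B kill $g_1$ and $g_2$. If it is negative, the first probe changes no hidden weight and the second kills both. Either way, all other hidden weights are then positive.

Each probe of an $h_s$ now fires, kills $h_s$, and reverses the signs of the remaining starters. The first $q-1$ pairs bring all clocks and registers to cell 1, and the last puts the clocks in cells $4,1,0$. The last output is at least $-1$, so by (F3) all $\rho_\nu<1$. The network is ready, all registers hold 0, and all starters are dead.

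Consider the family consisting of 1, the live starters and the live weights of the output neuron. In Parts A and B, each output is an integer or a member of this family that dies in that step. Every other member changes by an integer or by minus the output. Linear independence is therefore preserved. So the surviving $\rho_\nu$ are non-integers, and a $\rho_\nu$ dies only when it equals the output. This is possible only in the $q+1$ lowering probes, so at most $q+1$ of the $\rho_\nu$ die.

In Part C the tests of all probes fail. Each lowering probe comes after a lowering tick and before the next raising tick, when all $\rho_\nu\le0$. So no probe fires, and Part C ends at rest.

So far the store weights have moved by multiples of 5. Whether a store is good thus depends only on its initial cells modulo 5, and the stores are good independently with probability $5^{-5}$. Choose $R$ so that more than $q+1$ are good with probability at least $1-\varepsilon$. In that event, some good store has a live $\rho_\nu$.

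In later epochs, Parts A and B do not fire, because the starters are dead and all $\rho_\nu\le0$ at rest. Part C preserves the state. Part D advances to the first good store with a live $\rho_\nu$ and runs $P$ on it from $\pi_0$, one addition per epoch. Additions preserve the linear independence of $1,f_1,\dots,f_5$, so no sum equals 1 and nothing dies before $P$ halts. By Lemma 4(ii), halting takes at least $T$ additions. In each of these epochs, tick 1 of Part C has output 1, an error of $0.01$ on the original scale. ∎

The next result reverses the reduction and needs no irrational weights.

**Theorem 2.** Given $M$, one can construct a hierarchy and a training list of the same kind with the following properties, again for $\eta=1$ and cyclic presentation. If $M$ does not halt, FBP converges from all initial weights. If $M$ halts, FBP fails to converge from some initial weights that are finite decimals.

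**Proof.** Take $R=1$ and change $P$ as follows: omit step 1, halt when a trial is abandoned, and begin a new trial when $M$ halts. If $M$ does not halt, the new program halts from every state by Lemma 4(i) and (ii). The proof of Theorem 1(i) then applies.

If $M$ halts, start at rest with dead starters, zero registers, half-integer clocks and registers, and $\rho_1=-1/2$. Let the store be good, with $\delta=2\cdot10^{-p}$ and all $u_i=10^{-p}$. Each $u_i$ remains an odd multiple of $10^{-p}$, so no sum equals 1. For large $p$ no trial is abandoned, and the ticks fire forever. ∎

**Corollary.** Consider FBP with $\eta=1$ and cyclic presentation on hierarchies with one hidden layer, with two-decimal inputs and common target $0.5$ satisfying (2).

(i) Neither the set of instances that converge from all initial weights nor its complement is recursively enumerable.

(ii) Convergence from all finite decimal initial weights is undecidable. So is convergence with probability at least $p$ from uniformly random weights, for each fixed $p\in(0,1]$.

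(iii) Among instances that converge from all initial weights, the median number of epochs from uniformly random weights is not bounded by any computable function of the instance.

**Proof.** Theorems 1 and 2 reduce halting and non-halting, respectively, to the set in (i). Statement (ii) follows from Theorem 2 and from Theorem 1 with $\varepsilon<p$. With $\varepsilon=1/3$, a bound as in (iii) would give a computable bound on the running times of halting machines, and so would decide halting. ∎

#### 2.3.2 Fully connected networks with two target values

**Theorem 3.** Let $\eta=1$, let the presentation be cyclic, and let the data and initial weights be rationals written in binary. Deciding whether FBP converges from the given weights is PSPACE-complete. It remains so for a single neuron, two target values, and data that the neuron can fit exactly. The same holds for fully connected networks with any fixed hidden layer sizes.

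**Proof.** All weights remain multiples of $1/D$, where $D$ is a common denominator. The run thus has exponentially many possible states, each of polynomial size, and its eventual cycle can be examined in polynomial space.

If all first-layer neurons of a fully connected network have equal weight vectors, these stay equal, and by (1) later layers copy their common activation. So it suffices to prove hardness for one neuron.

One step of a polynomial-space Turing machine can be written as a list of Boolean instructions $z_i:=f(z_i,z_j)$ on $n$ bits. It is therefore PSPACE-hard to decide whether $z_n=0$ after $N$ executions of such a list from given bits, with $N$ in binary. By adding trivial instructions, we may assume that every index occurs as $j$.

The neuron has weights $w_1,\dots,w_n,H,L,G$. Put $K=4n+2$ and $\tau=2K$, and store $z_i$ as $w_i=4i+2z_i-\frac12$. We use four kinds of patterns, with $1\le c<\tau$.

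| Pattern | Inputs | Target | Output |
|---|---|---|---|
| Down | 1 at $H$, 0 elsewhere | 0 | $\operatorname{med}(0,H,1)$ |
| Up($c$) | 0 at $L$, $-c$ elsewhere | 0 | $\operatorname{med}(-c,L,0)$ |
| Test($j$) | 1 at $w_j$, 0 elsewhere | 0 | $\operatorname{med}(0,w_j,1)$ |
| Guard | $\tau$ at $G$, 0 elsewhere | $\tau$ | $\operatorname{med}(0,G,\tau)$ |

While $H$ and $-L$ are large enough, Down and Up realise the maps of Lemma 1.

A *query* $(j,\gamma)$, for $\gamma\in\{0,1\}$, first maps cell $4j+2(1-\gamma)$ to 1 and fixes the other cells. It then presents Down, Test($j$) and Up(1). Let $\beta=1$ if $z_j=\gamma$, and $\beta=0$ otherwise. The test fires iff $\beta=1$. Each $w_i$ ends in cell $4i+2z_i-1-\beta$, except that $w_j$ ends in cell 1 if $\beta=0$. The cell thus determines $(i,z_i,\beta)$, and a closing map can store in each $w_i$ any prescribed function of $z_i$ and $\beta$.

Implement each instruction by a query $(j,0)$ that restores all bits, followed by a query $(j,1)$ that executes the instruction. An epoch consists of the instructions followed by Guard. Exactly one test fires per instruction. Hence the total lowering $S_-$ and the total raising $S_+$ in an epoch do not depend on the bits.

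Start with $H=NS_-$, $L=-NS_+$ and $G=H+\tau+4n$. Take $q>\max(2\tau,G,|L|)$, so that truncation never occurs. All numbers have polynomial length. The first $N$ epochs execute the list correctly, Guard does not fire, and they end with $H=L=0$ and $G=\tau+4n$.

Let $\mu=\max(H,w_1,\dots,w_n)$. At this moment $\mu=w_n$, so

$$G-\mu=\tau+\tfrac12-2z_n .$$

If $z_n=0$, only Down and Test can fire from now on. Each firing lowers $G$ and $\mu$ by the same number, which lies between $\frac12$ and $\mu$. This preserves $G>\tau$ and $L=0$, and FBP converges.

If $z_n=1$, we claim that $\mu\ge0$ and $G<\mu+\tau$ hold forever.

- Down and Test lower $\mu$ by at most $\mu$. They lower $G$ equally, unless $G\le0$.
- Up does not lower $\mu$, and it leaves $G$ unchanged or below $\tau$.
- A firing of Guard leaves $G\le\tau$ and makes $\mu$ positive.

All outputs can be correct only if $\mu\le0$ and $G\ge\tau$, so FBP does not converge.

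Finally, $G=\tau$ with all other weights 0 fits every pattern. ∎

## 3. Numerical example

The clock mechanism alone shows that (2) is not sufficient for hierarchies, and the following run can be checked by hand. Take three hidden neurons with two inputs each, $t=0.5$ and $\eta=1$. Their first weights are $0.65, 0.55, 0.45$. All other weights equal $0.5$ and never move.

| Pattern | Neuron 1 inputs | Neuron 2 inputs | Neuron 3 inputs | Output | First weights afterwards |
|---|---|---|---|---|---|
| 1 | 0.6, 0.4 | 0.7, 0.7 | 0.7, 0.7 | 0.6 | 0.55, 0.35, 0.45 |
| 2 | 0.3, 0.3 | 0.6, 0.4 | 0.3, 0.3 | 0.4 | 0.55, 0.45, 0.65 |
| 3 | 0.7, 0.7 | 0.7, 0.7 | 0.6, 0.4 | 0.6 | 0.35, 0.45, 0.55 |
| 4 | 0.6, 0.4 | 0.3, 0.3 | 0.3, 0.3 | 0.4 | 0.45, 0.65, 0.55 |
| 5 | 0.7, 0.7 | 0.6, 0.4 | 0.7, 0.7 | 0.6 | 0.45, 0.55, 0.35 |
| 6 | 0.3, 0.3 | 0.3, 0.3 | 0.6, 0.4 | 0.4 | 0.65, 0.55, 0.45 |

The weights return after one epoch, so the output oscillates forever, although the target is strictly inside every input range. Setting all weights to $0.5$ would fit the data exactly, here and in Theorems 1 and 2. The difficulty therefore lies in the learning rule and not in the fitting problem.

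## 4. Conclusions

For learning rate 1 and cyclic presentation, the convergence theory of [1] has the following limits.

1. On hierarchies with one hidden layer and a common target, no computable condition characterises convergence from all initial weights, or from random ones.
2. On such hierarchies, guaranteed convergence implies no computable bound on the training time.
3. On fully connected networks with two target values, convergence from given binary-encoded weights has no polynomial-time test unless P = PSPACE.

These results do not contradict the theorem of [1] for fully connected networks with a common target. The first two need initial weights of unbounded precision, since at a fixed precision the number of states is finite. Learning rates below 1 and random presentation orders are not covered.

## Appendix 1: Notation list

| Symbol | Meaning |
|---|---|
| $\vee,\ \wedge,\ \operatorname{med}$ | maximum, minimum, median |
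| $a,\ a_v,\ t$ | network output, activation of neuron $v$, target |
| $[-q,q]$ | rescaled range of inputs and weights |
| $\langle d,u\rangle$ | lowering by $d$ followed by raising by $u$ |
| $C_s,\ Y_\nu$ | clocks, stores |
| $\rho_\nu$ | weight of the output neuron on $Y_\nu$ |
| $f_1,\dots,f_5$ | contents of a store, used as $\delta,u_0,\dots,u_3$ |
| $M,\ T,\ P$ | two-counter machine, its running time, the simulating program |
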